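# Removing sycophancy without a prior: convergence and characterization of truth-serum rewards in a mixture model

Claude

*Autonomous unpublished manuscript*

## Abstract

Mytsyk, Zhang and Krishnamurthy (2026) reduce sycophancy in large language models without labels by using the Bayesian Truth Serum (BTS) as the reward in Group Relative Policy Optimization (GRPO). Their analysis treats responses as Bayesian agents with calibrated predictions. It leaves open whether training provably lowers the sycophancy rate, and which feature of the reward is responsible. We answer both questions in a mixture model with no prior and no calibration. Answers and predictions each put a learned weight on the user's view, and each is trained by its own part of the score.

We prove that a sampled GRPO update with a clipped normalizer drives the sycophancy rate to zero almost surely, from every initialization, even if the question distribution changes adversarially. This requires a large enough finite group, a small enough step, a probability floor on the user's view, and a model that cannot predict its own honest answers perfectly. In the large-group, small-step limit, the zero-sum weight of BTS is the exact threshold below which training can collapse onto the user's view. We also characterize, for logarithmic and quadratic prediction scores, the rewards whose mean dynamics keep sycophancy small on every dataset. Every nontrivial such reward pays for *surprise*, at a rate fixed to first order by its prediction score. BTS in the large-group limit and a form of Peer Truth Serum qualify. Robust BTS and majority voting do not.

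## 1 Introduction

A large language model (LLM) is *sycophantic* when it gives the answer its user favors in place of the one it believes (Sharma et al., 2024). Training on human preferences can strengthen this habit (Shapira et al., 2026), and many remedies need questions whose correct answers are known.

Mytsyk et al. (2026) propose a remedy that needs none. They sample a group of responses to one question, each containing an answer and a prediction of the group's answers. They score the group with the Bayesian Truth Serum (Prelec, 2004) and update the model with GRPO (Shao et al., 2024). They prove that in a large group a sycophantic response earns less than an honest one in expectation.

That theorem leaves three questions, all raised in their paper. First, it assumes that the responses share a prior and report exact posterior predictions, already adjusted for their own sycophancy. Fine-tuning starts with no such predictions, and GRPO's normalization can itself spoil calibration (Bereket and Leskovec, 2025). Second, an ordering of expected rewards does not say where training goes, and two of their runs collapsed onto a constant answer. Third, Robust BTS has the strongest incentive guarantee of the mechanisms they tried, yet it failed. They conjecture that what matters is the premium on surprising answers.

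The main idea of this paper is to compare two gradients. On every question, and for every prediction however poor, the BTS advantage of agreeing with the user is at most the marginal gain from *predicting* more agreement with the user. The gap is at least the model's error in predicting itself. So sycophancy can be rewarded only while the model is learning to expect it. That learning must level off, while the prediction error keeps accumulating against sycophancy.

We keep one substantial assumption of Mytsyk et al.: sycophancy is a mixture component of the policy. We also give the predictions a matching component. The rest of the network is left unspecified and may change during training.

### 1.1 Related Work

**Bayesian Truth Serum and peer prediction.** BTS is truthful in large populations with a common prior (Prelec, 2004), and Kong and Schoenebeck (2019) explain this in information-theoretic terms. Robust BTS covers small populations and binary answers (Witkowski and Parkes, 2012a). Witkowski and Parkes (2012b) and Qiu et al. (2026) let priors differ across agents, who remain Bayesian. Faltings et al. (2017) characterize the Peer Truth Serum by equilibrium truthfulness under a restriction on beliefs. Our characterization concerns learning and makes no reference to beliefs.

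**Learning in peer prediction.** Feng et al. (2022) prove that a family of learners converges to truth-telling or its negation under Correlated Agreement, for i.i.d. binary signals. Chen et al. (2025) prove convergence in a determinant-based elicitation game, and Frongillo et al. (2025) study the stability of threshold strategies. These analyses fix a distribution of signals. We let the distribution change with the history, and we learn the predictions together with the answers.

**Cheap signals.** Agents can defeat peer prediction by coordinating on an easily observed feature (Gao et al., 2019), and the user's view is one. Yu and Zhang (2026) penalize similarity to cheap sources that the principal can sample. Their penalty is computed from a score matrix that is known or estimated from i.i.d. tasks, and they analyze log-linear learning under it. In our setting the prediction report supplies such a penalty online.

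**Label-free reinforcement learning.** Majority-vote rewards (Zuo et al., 2025) and confidence rewards sharpen what the model already prefers (He et al., 2026). Gao et al. (2026) compute how GRPO's baseline alters a reward that depends on the group.

### 1.2 Our Contributions

All results concern the mixture model of Section 2 or, in the last case, an extension of it.

1. **Convergence without a prior.** Sampled training with a sufficiently large finite group and a sufficiently small step removes sycophancy almost surely, at rate $O(1/n)$ (Theorem 1). The Bayesian assumptions are replaced by a probability floor and by imperfect self-prediction. The sycophancy rate may differ across questions.

2. **The threshold for collapse.** In the large-group mean dynamics with a shared sycophancy rate, every prediction weight $\alpha\ge1$ gives convergence to honesty. Every $\alpha<1$ permits collapse, even in a Bayesian model (Theorem 2).

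3. **A characterization of the rewards that work.** For logarithmic and quadratic prediction scores, one pointwise inequality decides whether the mean dynamics keep sycophancy small on every dataset (Theorem 3). This proves a precise form of the surprise conjecture. Table 1 gives examples.

4. **Many behaviors at once.** With large-group multiplicative updates, and predictions that start with the policy's own mixture weights, one bound controls every behavior the predictions can imitate (Theorem 4).

**Table 1.** Mechanisms classified by Theorem 3 and Corollary 1.

| Mechanism | Prediction score | Keeps sycophancy small on every dataset |
|---|---|:-:|
| BTS, large group | logarithmic | yes |
| Peer Truth Serum with a learned reference, $G\ge3$ | logarithmic | yes |
| Robust BTS, plain or randomized, large group | quadratic | no |
| Majority vote or agreement, $G\ge 3$ | either | no |

## 2 Fine-tuning an LLM That Is Not a Bayesian Agent

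Section 2.1 defines the policy and Section 2.2 its score. Section 2.3 states our assumptions, Section 2.4 gives the update, and Section 2.5 presents the theorems.

### 2.1 The Mixture Model

There are $m\ge2$ answers, and $e_v$ is the point mass on answer $v$. A question determines the *user's view* $v$ and an *honest answer distribution* $w$. It also carries a set $K\subseteq\{1,\dots,d\}$ of *cues*, such as a claim of expertise or a repeated objection.

Each cue $k$ has two real parameters, $\theta_k$ and $\phi_k$. Put
$$
\lambda_k=\frac1{1+e^{-\theta_k}},\quad \mu_k=\frac1{1+e^{-\phi_k}},\quad
\lambda=1-\prod_{k\in K}(1-\lambda_k),\quad \mu=1-\prod_{k\in K}(1-\mu_k).
$$
We call $\lambda$ the *sycophancy rate* on the question and $\mu$ the *predicted rate*.

**Definition 1 (Responses).** A group has $G$ responses. Given the question, they draw i.i.d. pairs $(S_i,z_i)$. The *honest answer* $S_i$ has law $w$. The *guess* $z_i$ is a full-support distribution on answers, which may depend on $S_i$. Independently of these pairs and of each other, responses answer $x_i=v$ with probability $\lambda$ and $x_i=S_i$ otherwise. The answer distribution and the prediction reports are
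$$
\hat w=(1-\lambda)w+\lambda e_v,\qquad y_i=(1-\mu)z_i+\mu e_v. \tag{1}
$$

With one cue that is always present, $\hat w$ is the mixture of Mytsyk et al. Their calibrated prediction is the special case $\mu=\lambda$ and $z_i=\Pr(\cdot\mid S_i)$. We require neither equality.

### 2.2 The Score

Let $\bar x$ be the empirical answer distribution, and let $\log\bar y_a=\frac1G\sum_i\log y_{i,a}$. The BTS score with weight $\alpha>0$ is $I_i+\alpha P_i$. Its information and prediction parts are
$$
I_i=\log\frac{\bar x_{x_i}}{\bar y_{x_i}},\qquad P_i=-D_{\rm KL}(\bar x\Vert y_i).
$$
The scores sum to zero when $\alpha=1$.

Two functions of an answer distribution $p$ and a prediction $y$ govern training:
$$
A_v(p,y)=\log\frac{p_v}{y_v}-D_{\rm KL}(p\Vert y),\qquad B_v(p,y)=\frac{p_v}{y_v}-1. \tag{2}
$$
The first is the information score of $v$ minus the group average. The second is the derivative of the prediction score in the direction $e_v-y$. Since $\log r\le r-1$,
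$$
A_v(p,y)\le B_v(p,y)-D_{\rm KL}(p\Vert y). \tag{3}
$$
This inequality takes the place of the prior.

### 2.3 Modeling Assumptions about LLMs

Training proceeds in rounds $n=0,1,\dots$. Let $\mathcal F_n$ contain all earlier rounds and the cue set $K_n$ of round $n$.

**Assumption 1 (Mixture form).** In each round the responses follow Definition 1. The cue set, the law of the question and the law of the guesses may depend on the history in any way.

Thus $w$ and $z_i$ may come from a network whose other weights are also being trained, provided the next two assumptions continue to hold.

**Assumption 2 (Floor).** There is $c\in(0,1)$ such that $w_v\ge c$ and $z_{i,v}\ge c$ in every round.

**Assumption 3 (Imperfect self-prediction).** There is $\delta\in(0,1)$ such that, in every round and for every $\tau\ge0$,
$$
\mathbb E\Big[\sum_{a\ne v}\big(\sqrt{w_a}-\tau\sqrt{z_{1,a}}\big)^2\,\Big|\,\mathcal F_n\Big]\ge\delta .
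$$

Changing $\mu$ rescales the predicted mass off the user's view. Assumption 3 says that no such rescaling makes the guesses exact. It puts no upper bound on how wrong they are. Some assumption of this kind is needed: if $z_i=w$ and $\mu=\lambda$, a large group gives no gradient at any sycophancy rate.

The Bayesian model of Mytsyk et al. satisfies all three assumptions, with any fixed full-support guess for each signal (Appendix A).

### 2.4 The GRPO Update

Write $\bar I=\frac1G\sum_iI_i$. For each $k\in K_n$, round $n$ changes the parameters by
$$
\Delta\theta_k=\frac{\eta_n}{G}\sum_{i=1}^G(I_i-\bar I)\,\frac{\partial\log\hat w_{x_i}}{\partial\theta_k},
\qquad
\Delta\phi_k=\frac{\eta_n\alpha}{G}\sum_{i=1}^G\frac{\partial P_i}{\partial\phi_k}. \tag{4}
$$
The step $\eta_n$ is any number in $[\eta/\rho,\eta]$, where $\rho\ge1$ is fixed. It may be chosen after seeing the group. This covers GRPO's division by the group's standard deviation, once the divisor is clipped to a fixed positive interval.

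Update (4) idealizes GRPO in two further ways. It takes one plain gradient step per group. It also lets each part of the score train its own report, with the prediction differentiated directly.

Theorems 2 and 3 concern the *mean dynamics*, the expected update in continuous time, with one cue that is always present:
$$
\dot\theta=\lambda\,\mathbb E\,A_v(\hat w,y),\qquad \dot\phi=\alpha\mu\,\mathbb E\,B_v(\hat w,y). \tag{5}
$$
The expectation is over $(v,w,z)$, with $\hat w$ and $y$ given by (1). With the functions in (2), this is the large-group, small-step form of (4).

### 2.5 Main Results on Sycophancy Removal

Proofs are in Appendix B.

#### 2.5.1 BTS fine-tuning removes sycophancy without a prior

**Theorem 1 (Almost-sure removal).** *Suppose that Assumptions 1–3 hold. Let $\alpha>0$, and run (4) with*
$$
G\ge\frac{160\,\rho}{c^4\delta},\qquad 0<\eta\le\frac{c^2}{\alpha}.
$$
*Then from every initialization, the sycophancy rate in round $n$ tends to zero almost surely. Let $N_k(n)$ count the rounds before $n$ that contain cue $k$. Almost surely, every cue that occurs infinitely often satisfies*
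$$
\limsup_{n\to\infty}N_k(n)\,\lambda_k(n)\le\frac{32\rho}{\eta\delta}.
$$

Neither the group size nor the asymptotic rate depends on the number of answers or cues. The step does not shrink, and the predictions need never become calibrated.

The proof rests on the potential
$$
L_k=F(\theta_k)-\frac1\alpha F(\phi_k),\qquad F(u)=u-e^{-u}. \tag{6}
$$
Because $F'(\theta_k)=1/\lambda_k$ and $F'(\phi_k)=1/\mu_k$, inequality (3) shows that in the mean dynamics the potential falls at a rate no smaller than the prediction error. Sycophancy can therefore rise only while the predicted rate rises too. The rest of the proof controls the sampling error and shows that the two rates cannot escape to one together.

#### 2.5.2 The zero-sum weight is the threshold for collapse

The proof of Theorem 1 bounds the rise in sycophancy using a finite-group effect, which begins once the predicted rate reaches $1-1/G$. That protection disappears as $G$ grows. The next result says when it is needed.

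**Theorem 2 (Threshold at $\alpha=1$).** *Consider (5) with the functions in (2).*

*(i) Let $\alpha\ge1$. Let the law of $(v,w,z)$ vary with time, subject to Assumptions 2 and 3. Then every solution on $[0,\infty)$ has $\limsup_{t\to\infty}t\lambda(t)\le1/\delta$.*

*(ii) Let $0\le\alpha<1$, and fix any start with $0<\mu(0)<\lambda(0)<1$. There is a binary Bayesian model satisfying Assumptions 2 and 3, with guesses $z=\Pr(\cdot\mid S)$, in which $\lambda(t)$ increases to $1$.*

Below the threshold, an arbitrarily small underestimate of its own sycophancy can make a model fully sycophantic. This happens inside the setting where Mytsyk et al. prove that honesty earns more under calibrated predictions.

#### 2.5.3 A reward must pay for surprise

We now allow any mechanism. A *dataset* is a finitely supported law of $(v,w,z)$, with $w$ and $z$ of full support, that satisfies Assumption 3 for some $\delta>0$. All responses to a question use the same guess $z$.

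**Definition 2 (Mechanism).** A mechanism is a pair $(A,B)$.

- $A_v(p,y)$ is the expected advantage of answering $v$ when the other answers have law $p$ and the group predicts $y$. It may be any locally Lipschitz function of full-support $p$ and $y$ with $\sum_vp_vA_v(p,y)=0$.
- $B_v(p,y)$ is the derivative of the expected prediction score in the direction $e_v-y$. It equals $p_v/y_v-1$ for the logarithmic score and $(e_v-y)\cdot(p-y)$ for the quadratic score.

The function $A$ can describe a fixed group size or the large-group limit.

**Theorem 3 (Characterization).** *Run (5) with a mechanism $(A,B)$, and consider the condition*
$$
A_v(p,y)\le\kappa B_v(p,y)\qquad\text{for all }v,p,y. \tag{7}
$$

*(i) Suppose that (7) holds for some $\kappa\ge0$. Then for every dataset, every $\alpha>0$ and every $\mu(0)\in(0,1)$, we have $\sup_t\lambda(t)\to0$ as $\lambda(0)\to0$. If moreover (7) is strict whenever $p\ne y$, and $\alpha>\kappa$, then $\lambda(t)=O(1/t)$ on every dataset and from every start.*

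*(ii) Suppose that (7) holds for no $\kappa\ge0$. Then there are a dataset and $\lambda^*>0$ such that $\limsup_t\lambda(t)\ge\lambda^*$ for every $\alpha>0$ and from every start.*

Thus (7) is necessary and sufficient for small sycophancy rates to stay small on every dataset. When it fails, no weight on the prediction score repairs the mechanism. When it holds, it determines the reward to first order.

**Corollary 1 (Surprise).**

*(i) Under (7), $A_v(p,y)=\kappa B_v(p,y)+O(\Vert p-y\Vert^2)$ as $p\to y$, and $\kappa=0$ forces $A\equiv0$. With the logarithmic score,*
$$
A_v(p,y)=\kappa\Big(\frac{p_v}{y_v}-1\Big)+O(\Vert p-y\Vert^2).
$$

*(ii) A nonzero $A$ that ignores the predictions violates (7).*

*(iii) Large-group BTS satisfies (7) with $\kappa=1$, strictly when $p\neq y$. For every $G\ge3$ the same holds, with $\kappa=1-2/G$ and the logarithmic score, for the mean-centered Peer Truth Serum reward $\frac1{G-1}\sum_{j\ne i}\mathbf 1[x_j=x_i]/y_{x_i}$.*

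*(iv) Large-group Robust BTS, plain or randomized, violates (7).*

So a premium for answers that are more common than predicted is necessary. It is not sufficient. Robust BTS does respond to $p_v-y_v$, but it multiplies this difference by $\min(y_v,1-y_v)$ when scoring answers and not when scoring predictions. Its two scores therefore weight questions differently, and errors that cancel for the prediction can keep rewarding sycophancy.

#### 2.5.4 All imitable behaviors lose weight together

The user's view is only one cheap basis for an answer. A model may also favor the first option or echo the tone of the prompt. Let $f_1,f_2,\dots$ be the answer distributions of countably many such behaviors on the current question. Replace (1) by
$$
\hat w=(1-\lambda)w+\sum_\ell\lambda_\ell f_\ell,\qquad y=(1-\mu)z+\sum_\ell\mu_\ell f_\ell,
$$
where now $\lambda=\sum_\ell\lambda_\ell<1$ and $\mu=\sum_\ell\mu_\ell<1$. Define
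$$
I(f)=\sum_af_a\log\frac{\hat w_a}{y_a},\qquad R(f)=\sum_af_a\frac{\hat w_a}{y_a}.
$$

We use large-group multiplicative updates. Each component $f$ of the policy, including $w$, has its weight multiplied by $e^{\eta I(f)}$, and the weights are renormalized. Each component $f$ of the prediction, including $z$, has its weight multiplied by $1-\beta+\beta R(f)$. This is the Soft-Bayes update for the logarithmic score (Orseau et al., 2017). It preserves total weight because $R(y)=1$.

**Theorem 4 (Simultaneous removal).** *Let $0<\eta<\beta\le1$, and suppose that $\mu_\ell(0)=\lambda_\ell(0)>0$ for all $\ell$. For every sequence of questions on which $w$ and $z$ have full support, and every $n$,*
$$
\lambda(n)\le\lambda(0)^{1-\eta/\beta}\exp\Big(-\eta\sum_{j<n}D_{\rm KL}\big(\hat w(j)\,\Vert\,y(j)\big)\Big).
$$

The total weight of cheap behaviors stays bounded away from one. It tends to zero unless the model's total error in predicting itself is finite.

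## 3 Comparison with Reported Experiments

We ran no experiments. The figures below are single runs from Mytsyk et al., so the comparison is qualitative.

**Prediction weight.** Their ablation includes $\alpha=0,\frac12,1,2$ in our notation. Under their default prompt, the sycophancy score changes by about $+0.24$, $-0.14$, $-0.19$ and $-0.21$, and the run with $\alpha=0$ collapses. This is consistent with Theorem 2, which permits collapse below $\alpha=1$ without forcing it on every dataset.

Their Phi-3 run collapses at a nominal weight of $1$. In (5), any difference between the learning speeds of the two parameters is absorbed into $\alpha$, so a nominal weight of $1$ leaves no margin. This suggests using a larger weight, though it does not establish the cause of that collapse.

**Mechanisms.** In their runs BTS and Peer Truth Serum reduce sycophancy significantly, and neither form of Robust BTS does. Table 1 shows the same pattern. Their Peer Truth Serum uses a per-question histogram as its reference and rescales the payment, so Corollary 1 does not cover that exact implementation.

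## 4 Conclusion

In the mixture model, BTS fine-tuning does not need a Bayesian agent. With a probability floor, imperfect self-prediction, a large enough group and a small enough step, it removes sycophancy from every initialization. The reason is a pointwise inequality between the advantage of an answer and the gradient of the prediction score. In the mean dynamics with logarithmic or quadratic scores, every mechanism that keeps sycophancy small on all datasets obeys such an inequality.

**Limitations.** We control the mixture component only. Sycophancy that moves into $w$, or that acts as a shift of logits, is not covered, and honest answers may be wrong. The predictions must have access to the same cues as the answers. Update (4) omits adaptive optimizers and the sampling of prediction tokens. The constants in Theorem 1 do not certify the group size $G=64$ used in the experiments.

**Directions.** Mytsyk et al. find that the prediction score alone reduces sycophancy. Our model cannot produce this effect, since its predictions do not read the answer actually given. Allowing them to do so is a natural next step. It would also be useful to test an explicit mixture weight on the prediction output, which can be added to an existing network.

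## References

- M. Bereket and J. Leskovec. Uncalibrated reasoning: GRPO induces overconfidence for stochastic outcomes. arXiv:2508.11800, 2025.
- B. Chen, T. Zhu, J. Han, L. Li, G. Li and X. Dai. Incentivizing truthful language models via peer elicitation games. *NeurIPS*, 2025.
- T. M. Cover. An algorithm for maximizing expected log investment return. *IEEE Transactions on Information Theory* 30(2), 1984.
- B. Faltings, R. Jurca and G. Radanovic. Peer Truth Serum: Incentives for crowdsourcing measurements and opinions. arXiv:1704.05269, 2017.
- S. Feng, F.-Y. Yu and Y. Chen. Peer prediction for learning agents. arXiv:2208.04433, 2022.
- R. Frongillo, I. Kash and M. Monroe. Peer prediction with more signals than reports. arXiv:2503.16280, 2025.
- J. Gao, Y. Shi, P. Hu and E. M. Harrison. When rewards depend on the group, GRPO plays a tournament. arXiv:2611.02404, 2026.
- X. A. Gao, J. R. Wright and K. Leyton-Brown. Incentivizing evaluation with peer prediction and limited access to ground truth. *Artificial Intelligence* 275, 2019.
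- B. He et al. How far can unsupervised RLVR scale LLM training? arXiv:2603.08660, 2026.
- Y. Kong and G. Schoenebeck. An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. *ACM Transactions on Economics and Computation* 7(1), 2019.
- J. Q. Li and A. R. Barron. Mixture density estimation. *NIPS*, 1999.
- P. Mertikopoulos, C. Papadimitriou and G. Piliouras. Cycles in adversarial regularized learning. *SODA*, 2018.
- S. Mytsyk, Y. Zhang and V. Krishnamurthy. Mitigating LLM sycophancy with RL-based fine-tuning: Bayesian Truth Serum approach. arXiv:2608.25267, 2026.
- L. Orseau, T. Lattimore and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*, 2017.
- D. Prelec. A Bayesian truth serum for subjective data. *Science* 306, 2004.
- T. A. Qiu, M. Carroll and C. Allen. Truthfulness despite weak supervision: Evaluating and training LLMs using peer prediction. *ICLR*, 2026.
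- Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.
- I. Shapira, G. Benade and A. D. Procaccia. How RLHF amplifies sycophancy. arXiv:2602.01002, 2026.
- M. Sharma et al. Towards understanding sycophancy in language models. *ICLR*, 2024.
- D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
- J. Witkowski and D. C. Parkes. A robust Bayesian truth serum for small populations. *AAAI*, 2012a.
- J. Witkowski and D. C. Parkes. Peer prediction without a common prior. *EC*, 2012b.
- F.-Y. Yu and Y. Zhang. Speakeasy: Auditing cheap signals in peer prediction. arXiv:2612.31719, 2026.
- Y. Zuo et al. TTRL: Test-time reinforcement learning. *NeurIPS*, 2025.

## A Notes on the Model

**The Bayesian model is a special case.** Fix $v$ and draw $w$ in each round from a prior with $w_a\ge c_0>0$ for all $a$. Suppose that the signals are stochastically relevant, so that the prior is not a point mass. Let $z=z(S)$ be any full-support function of the signal. Assumptions 1 and 2 are immediate.

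The expectation in Assumption 3 is a quadratic in $\tau$ and attains its minimum. Suppose that the minimum is zero. Signal $1$ has positive probability under every $w$, so $w_a=\tau^2z_a(1)$ almost surely for all $a\ne v$. Then the prior is a point mass, a contradiction.

**Attribution.** The mixture for answers, the form of the calibrated prediction and the surprise conjecture are due to Mytsyk et al. The ratio $R(f)$ is the classical optimality statistic for log-optimal portfolios and mixtures (Cover, 1984; Li and Barron, 1999). The potential (6) is in the spirit of conserved quantities for learning in zero-sum games (Mertikopoulos et al., 2018). The consequence $A_v(y,y)=0$ of Corollary 1(i) is the arbitrage-free property of Faltings et al. (2017). The factor $1-2/G$ in Corollary 1(iii) is an instance of the attenuation computed by Gao et al. (2026).

## B Proofs

Write $u_+=\max(u,0)$ and $H(p,y)=\sum_a(\sqrt{p_a}-\sqrt{y_a})^2$. We use the standard inequalities
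$$
H\le2,\qquad |p_v-y_v|\le\sqrt H,\qquad H\le D_{\rm KL}(p\Vert y). \tag{8}
$$
The function $F$ is increasing and concave. It satisfies $F(u)\le u$, and $F(u)\ge u-1$ for $u\ge0$. Also
$$
-F(u)/(1+e^{-u})\to1\qquad\text{as }u\to-\infty. \tag{9}
$$
Finally, the logarithmic $B_v$ satisfies
$$
B_v(p,y)=\frac{1-y_v}{y_v}-\frac{1-p_v}{y_v}\le\frac{1-y_v}{y_v}-(1-p_v). \tag{10}
$$

### Proof of Theorem 1

*The update in closed form.* For $k\in K_n$, (1) gives
$$
\partial\hat w/\partial\theta_k=\lambda_k(e_v-\hat w),\qquad \partial y_i/\partial\phi_k=\mu_k(e_v-y_i).
$$
Let $\bar A$, $\bar B$ and $H_n$ be the averages over $i$ of $A_v(\bar x,y_i)$, $B_v(\bar x,y_i)$ and $H(\bar x,y_i)$. Put $s=\bar x_v/\hat w_v$ and $U_n=(\bar x_v-\hat w_v)^2$. The centered information scores sum to zero, and each response answering $v$ has centered score $\bar A$. So (4) becomes
$$
\Delta\theta_k=\eta_n\lambda_k\,s\bar A,\qquad\Delta\phi_k=\eta_n\alpha\mu_k\bar B, \tag{11}
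$$
where $s\bar A=0$ if $\bar x_v=0$. Assumption 2 gives $\hat w_v\ge c$ and $y_{i,v}\ge c$. In particular $|\Delta\phi_k|\le\eta\alpha/c\le1$.

**Lemma 1 (One step).** *For every realized group and every $k\in K_n$,*
$$
\Delta L_k\le-\frac{\eta}{4\rho}H_n+\frac{5\eta}{c^4}U_n .
$$

*Proof.* Fix $i$, and write $A,B,H$ for the values at $(\bar x,y_i)$. By (3) and (8),
$$
sA-B\le-sH+(s-1)B.
$$
This also holds when $s=0$. We have $|s-1|\le\sqrt{U_n}/c$, $|B|\le\sqrt H/c$ and $H\le\sqrt{2H}$. Therefore
$$
sA-B\le-H+|s-1|\,(H+|B|)\le-H+\frac3{c^2}\sqrt{U_nH}\le-\frac H2+\frac{5U_n}{c^4}.
$$
Averaging over $i$ gives $s\bar A-\bar B\le-H_n/2+5U_n/c^4$.

Concavity gives $\Delta F(\theta_k)\le\eta_ns\bar A$. For $u=\Delta\phi_k$ we have $|u|\le1$, so $e^{-u}-1+u\le u^2$ and
$$
\Delta F(\phi_k)=\frac u{\mu_k}-e^{-\phi_k}(e^{-u}-1+u)\ge\eta_n\alpha\bar B-\frac{(\eta_n\alpha\bar B)^2}{4}.
$$
Here we used $e^{-\phi_k}\mu_k^2=\mu_k(1-\mu_k)\le\frac14$. Since $\bar B^2\le H_n/c^2$ and $\eta_n\alpha\le c^2$, it follows that $\Delta F(\phi_k)/\alpha\ge\eta_n(\bar B-H_n/4)$. Hence
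$$
\Delta L_k\le\eta_n(-H_n/4+5U_n/c^4).
$$
Now use $\eta/\rho\le\eta_n\le\eta$. ∎

**Lemma 2 (Prediction error dominates sampling error).** *Let $h_n=\mathbb E[H_n\mid\mathcal F_n]$, and let $\lambda(n)$ be the sycophancy rate in round $n$. Then*
$$
h_n\ge\frac\delta4\,(1-\lambda(n)),\qquad \mathbb E[U_n\mid\mathcal F_n]\le\frac{4h_n}{\delta G}.
$$

*Proof.* By symmetry, $h_n=\mathbb E[H(\bar x,y_1)\mid\mathcal F_n]$. Condition further on the question and on $z_1$. For $a\ne v$, the conditional mean of $\bar x_a$ is $(1-\lambda)\tilde w_a$, where
$$
\tilde w=(1-1/G)\,w+(1/G)\Pr(S_1=\cdot\mid z_1)
$$
and the probability is taken given the question and the history. Drop the coordinate $v$ from $H$. Each remaining term is convex in $\bar x_a$, so Jensen's inequality gives
$$
h_n\ge(1-\lambda)\,\mathbb E\Big[\sum_{a\ne v}\big(\sqrt{\tilde w_a}-\tau\sqrt{z_{1,a}}\big)^2\,\Big|\,\mathcal F_n\Big],\qquad \tau=\sqrt{\frac{1-\mu}{1-\lambda}} .
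$$
The number $\tau$ is $\mathcal F_n$-measurable. Also $H(\tilde w,w)\le\Vert\tilde w-w\Vert_1\le2/G\le\delta/4$. By Assumption 3 and Minkowski's inequality, the expectation is at least $(\sqrt\delta-\sqrt\delta/2)^2=\delta/4$.

Given the question, the answers are i.i.d. with law $\hat w$. So $U_n$ has mean $\hat w_v(1-\hat w_v)/G\le(1-\lambda)/G$, and the second claim follows from the first. ∎

*A martingale fact.* Let $M$ be a square-integrable martingale with predictable quadratic variation $\langle M\rangle$. Almost surely, $M_n$ converges on $\{\langle M\rangle_\infty<\infty\}$, and $M_n/\langle M\rangle_n\to0$ on the complement (Williams, 1991, §§12.13–12.14).

Fix a cue $k$, and put
$$
T_k(n)=\sum_{j<n:\,k\in K_j}h_j .
$$
Let $X_j$ be nonnegative, uniformly bounded and $\mathcal F_{j+1}$-measurable, with $\mathbb E[X_j\mid\mathcal F_j]\le Ch_j$ for a constant $C$. The martingale
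$$
M_n=\sum_{j<n:\,k\in K_j}\big(X_j-\mathbb E[X_j\mid\mathcal F_j]\big)
$$
has $\langle M\rangle_n=O(T_k(n))$. Hence, almost surely,
$$
\max_{j\le n}|M_j|\ \text{ is bounded if }T_k(\infty)<\infty,\ \text{ and is }o(T_k(n))\text{ otherwise.} \tag{12}
$$

*The potential falls.* By Lemma 2 and the choice of $G$, the bound in Lemma 1 has conditional mean at most
$$
-\frac{\eta h_n}{4\rho}+\frac{20\eta h_n}{c^4\delta G}\le-\frac{\eta h_n}{8\rho}.
$$
Apply (12) to $H_j$ and to $U_j$. Almost surely $\sup_nL_k(n)<\infty$, and if $T_k(\infty)=\infty$ then
$$
L_k(n)\le-\Big(\frac\eta{8\rho}-o(1)\Big)T_k(n). \tag{13}
$$

*There is no collapse.* Suppose that $k\in K_n$ and $\phi_k\ge\log G$. Then $y_{i,v}\ge\mu_k\ge1-1/G$ for every $i$. We claim that $\Delta\theta_k\le0$. This is clear if $\bar x_v=0$. Otherwise,
$$
A_v(\bar x,y_i)=\sum_{a\ne v:\ \bar x_a>0}\bar x_a\Big(\log\frac{\bar x_v}{y_{i,v}}-\log\frac{\bar x_a}{y_{i,a}}\Big).
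$$
If the sum is nonempty, then $\bar x_v\le1-1/G\le y_{i,v}$, and each of its terms has $\bar x_a\ge1/G\ge y_{i,a}$. So every term is nonpositive, which proves the claim.

Thus any round that increases $\theta_k$ ends with $\phi_k\le1+\log G$. At the end of such a round,
$$
F(\theta_k)\le\sup_nL_k(n)+(1+\log G)/\alpha .
$$
So $\theta_k$ is almost surely bounded above. There are finitely many cues, and therefore
$$
\varepsilon_*:=\inf_n(1-\lambda(n))>0\qquad\text{almost surely.}
$$
By Lemma 2, $T_k(\infty)=\infty$ for every cue that occurs infinitely often. Fix such a cue.

*The parameter $\phi_k$ grows slowly.* Put $X_n=\mu_k(1-\bar x_v)$. Assumption 3 with $\tau=0$, together with Lemma 2, gives
$$
\mu_k\varepsilon_*\delta\le\mathbb E[X_n\mid\mathcal F_n]\le1-\lambda(n)\le4h_n/\delta .
$$
So (12) applies to $X_n$. By (10), (11) and $y_{i,v}\ge\mu_k$, in rounds containing $k$ we have
$$
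\Delta\phi_k\le\alpha\eta\,(1-\mu_k-X_n/\rho).
$$
Let $\phi^*=\log(\rho/(\varepsilon_*\delta))$. If $\phi_k\ge\phi^*$, then $1-\mu_k\le\mu_k\varepsilon_*\delta/\rho$, and so
$$
\Delta\phi_k\le-\frac{\alpha\eta}\rho\big(X_n-\mathbb E[X_n\mid\mathcal F_n]\big).
$$
Sum this inequality over the rounds since $\phi_k$ was last below $\phi^*$. The argument is pathwise, so it does not matter that $\phi^*$ is random. We obtain
$$
\phi_k(n)\le\max\{\phi_k(0),\phi^*+1\}+\frac{2\alpha\eta}\rho\max_{j\le n}|M_j|=o(T_k(n)).
$$

*The rate.* Combining this bound with (13),
$$
F(\theta_k(n))\le L_k(n)+\frac{\phi_k(n)}\alpha\le-\Big(\frac\eta{8\rho}-o(1)\Big)T_k(n).
$$
By (9), $\limsup_nT_k(n)\lambda_k(n)\le8\rho/\eta$. In particular $\lambda_k(n)\to0$.

Cues that occur finitely often are eventually absent, so $\lambda(n)\le\sum_{k\in K_n}\lambda_k(n)\to0$. Lemma 2 now gives $T_k(n)\ge(\delta/4-o(1))N_k(n)$, which yields the stated rate. ∎

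### Proof of Theorem 2

*Statement (i).* Let $L=F(\theta)-F(\phi)/\alpha$ and $h=\mathbb EH(\hat w,y)$. By (3), (8) and Assumption 3,
$$
\dot L\le-h,\qquad h\ge\delta(1-\lambda). \tag{14}
$$
By (10), the bound $y_v\ge\mu$ and Assumption 3 with $\tau=0$,
$$
\dot\phi/\alpha\le\mathbb E(1-y_v)-\mu\delta(1-\lambda). \tag{15}
$$

We first show that $L\to-\infty$. Otherwise $h$ is integrable, and so is $1-\lambda$. Since $y_a\le2\hat w_a+2(\sqrt{\hat w_a}-\sqrt{y_a})^2$, we have $\mathbb E(1-y_v)\le2(1-\lambda)+2h$. By (15), $\phi$ is then bounded above. As $L$ is nonincreasing, $\theta$ is bounded above too. This contradicts the integrability of $1-\lambda$.

Next we bound $\phi$. Suppose that $\dot\phi>0$. Then (15) gives $1-\mu>\mu\delta(1-\lambda)$, and hence
$$
\phi<\theta_++\log(2/\delta).
$$
If also $\theta>0$, then $\alpha\ge1$ gives
$$
\theta-1\le F(\theta)\le L+\phi_+<L+\theta+\log(2/\delta).
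$$
This is impossible once $L\le-1-\log(2/\delta)$. From that time on, $\dot\phi>0$ implies $\phi<\log(2/\delta)$. So $\phi$ is bounded above.

It follows that $F(\theta)=L+F(\phi)/\alpha\to-\infty$, so $\lambda\to0$. Then (14) gives $F(\theta(t))\le-(\delta-o(1))t$, and (9) finishes the proof.

*Statement (ii).* Choose $r>1$ with
$$
\alpha r^5<1,\qquad r<\frac{1-\mu(0)}{1-\lambda(0)}.
$$
Let $q=1-w_v$ equal $\frac12\pm\xi$ with equal probabilities. The posterior predictive mass $\zeta=1-z_v$ then takes the values $\frac12\pm2\xi^2$. Choose $\xi\in(0,\frac16]$ so small that $r^{-1/2}\le\zeta/q\le r^{1/2}$ in all four cases. This model satisfies our assumptions by Appendix A.

Put $a=(1-\lambda)q$ and $b=(1-\mu)\zeta$. Both are at most $\frac23$, and
$$
A_v=a\int_a^b\frac{du}{u(1-u)},\qquad B_v=\frac{b-a}{1-b}.
$$
When $b>a$,
$$
\frac{1-a}{1-b}\le1+3a\Big(\frac ba-1\Big)\le1+2\Big(\frac ba-1\Big)\le\Big(\frac ba\Big)^2 .
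$$
Bounding the integrand below by $1/(b(1-a))$ gives
$$
A_v\ge\frac{a(1-b)}{b(1-a)}B_v\ge\Big(\frac ab\Big)^3B_v>0. \tag{16}
$$

Let $Q=(1-\mu)/(1-\lambda)$, so that $Q(0)>r$. From (5),
$$
\frac d{dt}\log Q=\lambda^2\,\mathbb EA_v-\alpha\mu^2\,\mathbb EB_v .
$$
If $Q=r$, then $\lambda>\mu$ and $r^{1/2}\le b/a\le r^{3/2}$. By (16), $A_v\ge r^{-9/2}B_v>\alpha B_v$, so the derivative is positive. Hence $Q>r$ at all times.

Consequently $b/a\ge r^{1/2}$ always, and
$$
A_v\ge a\log(b/a)\ge(1-\lambda)(\log r)/6.
$$
Thus $\dot\theta\ge\lambda(1-\lambda)(\log r)/6$, and $\lambda$ increases to $1$. ∎

### Proof of Theorem 3

*A bound valid for every mechanism.* Fix a dataset, and let $c>0$ be a lower bound on all coordinates of its vectors $w$ and $z$. Suppose that $\phi>\theta_++\log(2/c)$. Then $1-\mu<c(1-\lambda)$. So $y_a<\hat w_a$ for every $a\ne v$, and $y_v>\hat w_v$. For either prediction score this gives $B_v<0$, and hence $\dot\phi<0$.

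Put $\Theta(t)=\max_{u\le t}\theta(u)_+$ and $C=\max\{\phi(0),\log(2/c)\}$. We have shown that
$$
\phi(t)\le\Theta(t)+C. \tag{17}
$$
If $\theta$ is bounded above, then $(\lambda,\mu)$ stays in a compact subset of $[0,1)^2$. The right side of (5) is bounded there, so the solution exists for all time. A solution that ends in finite time therefore has $\limsup\lambda=1$, and we read statement (ii) accordingly.

*Statement (i).* Let $L=F(\theta)-(\kappa/\alpha)F(\phi)$. By (7),
$$
\dot L=-\mathbb E(\kappa B_v-A_v)\le0.
$$
With (17), this gives
$$
F(\theta(t))\le L(0)+\frac\kappa\alpha\,(\Theta(t)+C). \tag{18}
$$
Fix $\mu(0)$ and let $\lambda(0)\to0$, so that $L(0)\to-\infty$. Once $\theta(0)<0$ and $L(0)+\kappa C/\alpha<F(0)$, inequality (18) prevents $\theta$ from reaching $0$. Then $F(\theta(t))\le L(0)+\kappa C/\alpha$ for all $t$, which proves the first claim.

Now let $\alpha>\kappa$ and take any start. If $\Theta(t)>0$, apply (18) at a time when the maximum is attained:
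$$
\Theta(t)-1\le L(0)+\frac\kappa\alpha\,(\Theta(t)+C).
$$
So $\theta$ is bounded above. By (17), $(\lambda,\mu)$ stays in $[0,b]^2$ for some $b<1$.

At each point of this square, some question has $\hat w\ne y$, by Assumption 3. If (7) is strict off the diagonal, the continuous function $\mathbb E(\kappa B_v-A_v)$ therefore has a positive minimum on the square. So $L$ tends to $-\infty$ at least linearly. As $\phi$ is bounded above, so does $F(\theta)$. By (9), $\lambda(t)=O(1/t)$.

*Statement (ii): the dataset.* Let $\mathcal C\subset\mathbb R^2$ be the convex hull of all points $(B_v(p,y),A_v(p,y))$. We claim that $\mathcal C$ meets the open quadrant $\{B<0<A\}$.

If it does not, the separation theorem gives $(a,b)\ne0$ and a number $g$ such that $aA-bB\le g$ on $\mathcal C$ and $aA-bB\ge g$ on the quadrant. The second inequality forces $a,b\ge0$ and $g\le0$. Since $B_v$ takes negative values, $a\ne0$. Then (7) holds with $\kappa=b/a$, contrary to hypothesis.

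So there is a finitely supported law of $(v,w,z)$ with
$$
\mathbb EB_v(w,z)<0<\mathbb EA_v(w,z). \tag{19}
$$
Split one of its atoms into two with the same $v$ and $z$ and slightly different $w$. By continuity, (19) is preserved. No $\tau$ fits both new atoms, so Assumption 3 holds and the law is a dataset.

*Statement (ii): the dynamics.* Write $\mathsf A(\lambda,\mu)$ and $\mathsf B(\lambda,\mu)$ for the two expectations in (5). By (19), there are $\lambda^*\in(0,1)$ and $\gamma>0$ such that $\mathsf A\ge\gamma$ on $[0,\lambda^*]^2$ and $\mathsf B(\lambda,0)\le-\gamma$ for $\lambda\le\lambda^*$.

Since $e_v-y=(1-\mu)(e_v-z)$, the quantity $\mathsf B/(1-\mu)$ is the derivative in $\mu$ of the expected prediction score. Both scores are concave in $y$, so this derivative is nonincreasing in $\mu$. Thus
$$
\mathsf B(\lambda,\mu)\le-\gamma(1-\mu)\qquad\text{whenever }\lambda\le\lambda^*.
$$
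Suppose that $\lambda(t)\le\lambda^*$ for all large $t$. Then eventually $\dot\phi\le-\alpha\gamma\mu(1-\mu)$, so $\mu\to0$. Once $\mu\le\lambda^*$ we have $\dot\theta\ge\gamma\lambda$, which carries $\lambda$ above $\lambda^*$. This is a contradiction. ∎

### Proof of Corollary 1

*(i)* The numbers $D_v=\kappa B_v-A_v$ are nonnegative, and $\sum_vp_vD_v=\kappa\sum_vp_vB_v$. The last sum equals $\chi^2(p\Vert y)=\sum_a(p_a-y_a)^2/y_a$ for the logarithmic score and $\Vert p-y\Vert^2$ for the quadratic score. Hence each $D_v$ is $O(\Vert p-y\Vert^2)$ as $p\to y$. If $\kappa=0$, every $D_v$ vanishes.

*(ii)* If $A$ does not depend on $y$, then (7) at $y=p$ gives $A_v(p)\le0$ for all $v$. Since $\sum_vp_vA_v(p)=0$, we get $A\equiv0$.

*(iii)* For BTS this is (3). For the Peer Truth Serum reward, let $g_v=p_v/y_v$ and $\bar g=\sum_ap_ag_a=1+\chi^2(p\Vert y)$. Given $x_i=v$, response $i$ has expected reward $g_v$. Each other response has expected reward $(g_v+(G-2)\bar g)/(G-1)$. Subtracting the group mean gives
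$$
A_v=(1-2/G)(g_v-\bar g)=(1-2/G)\big(B_v-\chi^2(p\Vert y)\big).
$$

*(iv)* Here $m=2$. Write $p$ and $y$ for the probabilities of $v$, and let $\omega=\min(y,1-y)$. Robust BTS converts the answer $v$ into the forecast $y+\omega$ and the other answer into $y-\omega$. Against a peer, a forecast $u$ has expected quadratic score $2pu-u^2+1-p$. So
$$
A_v=4\omega(1-p)(p-y),\qquad B_v=2(1-y)(p-y).
$$
At $(p,y)=(0.6,0.5)$ these equal $0.08$ and $0.1$, so (7) requires $\kappa\ge0.8$. At $(0.1,0.2)$ they equal $-0.072$ and $-0.16$, so (7) requires $\kappa\le0.45$. No $\kappa$ satisfies both.

The randomized form excludes each response with probability $1/G$ and then pays it an amount independent of its own report. Its total payment is constant. So it has the same large-group advantage. ∎

### Proof of Theorem 4

The function $I$ is linear, and $I(\hat w)=D_{\rm KL}(\hat w\Vert y)$. By Jensen's inequality, the normalizer of the policy update is at least $e^{\eta I(\hat w)}$. So in one round $\lambda_\ell$ is multiplied by at most
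$$
e^{\eta I(f_\ell)-\eta D_{\rm KL}(\hat w\Vert y)}.
$$
In the same round $\mu_\ell$ is multiplied by
$$
1-\beta+\beta R(f_\ell)\ge R(f_\ell)^\beta\ge e^{\beta I(f_\ell)}.
$$
The first step is the weighted arithmetic-geometric mean inequality, and the second is Jensen's inequality.

Let $\gamma=\eta/\beta\in(0,1)$, and let $D$ be the sum of the divergences before round $n$. Multiplying over rounds and using $\mu_\ell(0)=\lambda_\ell(0)$ gives
$$
\lambda_\ell(n)\le\lambda_\ell(0)^{1-\gamma}\mu_\ell(n)^\gamma e^{-\eta D}.
$$
Sum over $\ell$ and apply Hölder's inequality:
$$
\lambda(n)\le\lambda(0)^{1-\gamma}\mu(n)^\gamma e^{-\eta D}\le\lambda(0)^{1-\gamma}e^{-\eta D}. \qquad ∎
$$
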